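# A Short Analysis of Active Coverage in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *active coverage* problem, an agent must visit each stage-state-action triplet of an unknown episodic Markov decision process (MDP) a prescribed number of times. Al-Marjani, Tirinzoni and Kaufmann (2023) proved that their algorithm, CovGame, does so in a nearly optimal number of episodes. In this paper, we give a short proof of this theorem, for the same algorithm and with a smaller bound. One summation by parts handles all phases of CovGame at once. The regret bound for its reinforcement learning (RL) subroutine, which is the longest part of the original argument, follows by telescoping *square roots* of values along an episode. As an application, we obtain a variant without phases whose leading term is optimal up to a numerical constant.

## 1 Introduction

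Many exploration tasks in RL amount to collecting enough samples from each part of the environment. Tarbouriech et al. (2021) studied this requirement in communicating MDPs. For episodic MDPs, Al-Marjani et al. (2023) identified a quantity $\varphi^\star(c)$ that lower bounds the cost of meeting a vector of requirements $c$. Their main theorem states that CovGame, in which an RL agent plays against an adversary choosing its rewards, attains $\varphi^\star(c)$ up to a logarithmic factor $m$ and an additive learning cost. Their results on reward-free exploration and best-policy identification build on it. Other coverage objectives have been studied since (Gu et al., 2026; Ridel and Cohen, 2026), but we know of no other proof of this theorem.

The original argument has two parts. The first converts regret bounds for the two players into a bound on the length of each phase of the algorithm. The second, considerably longer, proves the required first-order regret bound for a version of UCBVI (Azar et al., 2017), following the variance analysis of Zanette and Brunskill (2019).

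**Contributions.** First, we prove the sample complexity theorem for CovGame without bounding the length of any phase. We write the total number of episodes as at most a weighted sum of optimal values. The weights are non-increasing, so the regret bound of the RL agent is applied once to the whole run. This also removes the factor $m$ from the main learning cost.

Then, we prove the regret bound for the same version of UCBVI, with unchanged bonuses. The square root of the optimistic value incurs an additive error at each stage, and Minkowski's inequality adds these errors up. No variance has to be tracked across stages.

Finally, we show that a change of rewards removes both the phases and the factor $m$.

Besides textbook facts on MDPs, we use two external results: Ville's inequality and, as in the original instantiation, the regret bound of the weighted majority forecaster. Both are stated in Appendix B.

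## 2 The Coverage Problem and its Complexity

Consider an MDP with $S$ states, $A$ actions, horizon $H$ and initial state $s_1$. For a triplet $x=(h,s,a)$, let $p_x$ be the unknown law of the next state, and let $p^\pi(x)$ be the probability that policy $\pi$ visits $x$. The set $\Omega$ of all vectors $p^\pi$, over stochastic policies, is convex and compact (Puterman, 1994). For a reward function $r$, put $V^\pi(r):=\sum_x p^\pi(x)r(x)$ and $V^\star(r):=\max_\pi V^\pi(r)$.

**Notation.** We write $\mathcal P(\mathcal Y)$ for the distributions on a set $\mathcal Y$, extended by zero outside it, and $\mathbb 1_{\mathcal Y}$ for its indicator. The mean and variance of a function $f$ under a distribution $q$ are $qf$ and $\mathbb V(q,f)$. Inequalities and square roots of vectors are entrywise.

### 2.1 Learning problem

The agent receives a target $c\ge 0$ with non-empty support $\mathcal X:=\{x:c(x)>0\}$. In episode $t$ it plays a policy $\pi^t$ and visits the triplets $x^t_1,\dots,x^t_H$. Let $n^t(x)$ count the visits to $x$ in the first $t$ episodes. We call $x$ *uncovered at round $t$* if $n^{t-1}(x)<c(x)$. An algorithm is *$\delta$-correct* if, with probability at least $1-\delta$, it stops at a time $\tau$ with $n^\tau\ge c$.

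**Assumption 1 (Reachability).** Every $x\in\mathcal X$ has $p^\pi(x)>0$ for some policy $\pi$.

No algorithm is $\delta$-correct without this assumption.

### 2.2 The lower bound

The complexity of the target is
$$\varphi^\star(c):=\min_{\rho\in\Omega}\max_{x\in\mathcal X}\frac{c(x)}{\rho(x)} .$$
Equivalently, it is the least $u$ such that $u\rho\ge c$ for some $\rho\in\Omega$. Hence $\varphi^\star$ is non-decreasing and positively homogeneous. It is also subadditive, because $\Omega$ is convex.

**Theorem 1 (Al-Marjani et al., 2023).** *Every $\delta$-correct algorithm has $\mathbb E[\tau]\ge(1-\delta)\varphi^\star(c)$.*

The original proof is already short, and we recall it in Appendix A. Our subject is the upper bound.

## 3 A Short Analysis of CovGame

Let $c^+_{\min}:=1\vee\min_{x\in\mathcal X}c(x)$ and $b_k:=2^kc^+_{\min}$. Define
$$\mathcal X_0:=\mathcal X,\qquad \mathcal X_k:=\{x:c(x)>b_k\}\ \ (k\ge1),\qquad m:=1\vee\Big\lceil\log_2\frac{\max_x c(x)}{c^+_{\min}}\Big\rceil .$$
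These sets are nested and $\mathcal X_m=\emptyset$. CovGame combines an online learner $\mathcal A^\lambda$ with an RL algorithm $\mathcal A^\Pi$. The latter runs with confidence $1-\delta/2$ and is never restarted.

> **Algorithm 1: CovGame** (Al-Marjani et al., 2023). For $t=1,2,\dots$
>
> 1. Let $k_t$ be the largest $k$ such that $\mathcal X_k$ contains all uncovered triplets. If $t=1$ or $k_t\ne k_{t-1}$, restart $\mathcal A^\lambda$ on $\mathcal P(\mathcal X_{k_t})$ from the uniform distribution.
> 2. Obtain $\lambda^t$ from $\mathcal A^\lambda$. Give the reward $r^t:=\lambda^t$ to $\mathcal A^\Pi$ and play the policy $\pi^t$ it returns.
> 3. Give the loss $\ell^t(\lambda):=\sum_h\lambda(x^t_h)$ to $\mathcal A^\lambda$.
> 4. Stop if $n^t\ge c$.

The index $k_t$ starts at $0$, never decreases, and stays below $m$. We call the rounds with $k_t=k$ *phase $k$*. The optimal value, the value played and the reward collected in round $t$ are
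$$v^\star_t:=V^\star(r^t),\qquad v_t:=V^{\pi^t}(r^t),\qquad y_t:=\sum_h r^t(x^t_h)=\ell^t(\lambda^t).$$
The hypothesis on the two players is that of the original paper.

**Assumption 2 (First-order regret).** There are non-decreasing functions $\mathcal R^\lambda,\mathcal R^\Pi_\delta\ge0$ with the following properties. When run on $\mathcal P(\mathcal X_k)$ with linear losses in $[0,1]$, $\mathcal A^\lambda$ satisfies, for all $T$,
$$\sum_{t\le T}\ell^t(\lambda^t)-\min_{\lambda\in\mathcal P(\mathcal X_k)}\sum_{t\le T}\ell^t(\lambda)\le\sqrt{\mathcal R^\lambda(T)\sum_{t\le T}\ell^t(\lambda^t)}+\mathcal R^\lambda(T).\tag{1}$$
When run with confidence $1-\delta$ on rewards $r^t\in\mathcal P(\mathcal X)$, each revealed before its episode, $\mathcal A^\Pi$ satisfies with probability at least $1-\delta$, for all $T$,
$$\sum_{t\le T}(v^\star_t-v_t)\le\sqrt{\mathcal R^\Pi_\delta(T)\sum_{t\le T}v_t}+\mathcal R^\Pi_\delta(T).\tag{2}$$

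**Theorem 2 (Sample complexity of CovGame).** *Let $L(T):=\frac32\mathcal R^\Pi_{\delta/2}(T)+3\log(2/\delta)$. Under Assumptions 1 and 2, with probability at least $1-\delta$, every integer $1\le T\le\tau$ satisfies*
$$T\le 18m\,\varphi^\star(c)+\varphi^\star(\mathbb 1_{\mathcal X})\big(L(T)+9m\mathcal R^\lambda(T)+18\big).\tag{3}$$
*In particular, let $T_1$ be the time from which*
$$\frac T2\ge m\,\varphi^\star(\mathbb 1_{\mathcal X})\Big(3\mathcal R^\Pi_{\delta/2}(T)+12\mathcal R^\lambda(T)+24\log(4T/\delta)\Big)+1\tag{4}$$
*always holds. On the same event, the time $\tau$ at which $n^\tau\ge c$ first holds satisfies*
$$\tau\le\max\{36m\,\varphi^\star(c),\,T_1\}\le 64m\,\varphi^\star(c)+T_1 .$$

The last expression is the bound of Al-Marjani et al. (2023). The proof, in Appendix B, rests on two facts. Each round of phase $k$ offers a value of at least $1/\varphi^\star(\mathbb 1_{\mathcal X_k})$. Yet the adversary concedes a total reward of only $O(b_k+\mathcal R^\lambda)$ during that phase.

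**Remark (Definition of $T_1$).** The original statement takes $T_1$ to be the *first* time (4) holds, while its proof uses (4) at later times. The two definitions agree when the right side of (4), divided by $T$, is non-increasing from that first time on. This is the case for the players used there and below.

For arbitrary non-decreasing regret functions, the first time does not suffice. Take $H=S=1$, $A=2$, $c=(N,0)$, and an agent that plays the first action in the first $N-1$ rounds only. Assumption 2 holds with $\mathcal R^\lambda=0$ and $\mathcal R^\Pi_\delta(T)=(T-N+1)\vee0$. For large $N$, (4) holds at $T=N-1$, but $\tau=\infty$.

### 3.1 Instantiation

We keep the original players. The adversary is the weighted majority forecaster (WMF; Littlestone and Warmuth, 1994) with the learning rate of Cesa-Bianchi et al. (2007). It satisfies (1) with $\mathcal R^\lambda(T)=16\log(SAH)$. The RL agent is the version of UCBVI recalled in Appendix C, where we prove the following.

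**Theorem 3 (Regret of UCBVI).** *Suppose each reward $r^t$ is chosen from the past and satisfies $r^t\ge0$ and $\sum_xr^t(x)\le1$. Then UCBVI satisfies (2) with*
$$\mathcal R^\Pi_\delta(T)=426\,SAH^2\big(\log(2SAH/\delta)+6S\big)\log^2(T+1).$$

The original instantiation has the same expression with the constant $65536$.

**Corollary 4 (CovGame with WMF and UCBVI).** *Under Assumption 1, with probability at least $1-\delta$,*
$$\tau\le36m\,\varphi^\star(c)+288m\,\varphi^\star(\mathbb 1_{\mathcal X})\log(SAH)+\widetilde O\Big(\varphi^\star(\mathbb 1_{\mathcal X})SAH^2\big(\log(1/\delta)+S\big)\Big).$$
*Here $\widetilde O$ omits factors polylogarithmic in $S$, $A$, $H$, $\varphi^\star(\mathbb 1_{\mathcal X})$ and $\log(1/\delta)$.*

This implies the original corollary, in which the last term is multiplied by $m$.

### 3.2 Comparison with prior work

**The game.** Like Al-Marjani et al. (2023), we link optimal values to counts through the collected rewards. They do so phase by phase, using Freedman's inequality, and pay $\mathcal R^\Pi$ in each phase. Isolating a phase also calls for a regret bound over that phase, whereas (2) concerns initial segments of the run. Summation by parts uses (2) exactly as stated and pays for it once.

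**The regret bound.** The original analysis of UCBVI uses:

- a monotonicity property of the bonus (Zhang et al., 2021);
- two lemmas comparing variances (Ménard et al., 2021);
- the law of total variance;
- pseudo-counts, with a separate treatment of rarely visited triplets;
- a second recursion for the gap between optimistic and true values;
- a self-bounding inequality for the sum of the bonuses.

Our proof needs none of these. The original appendix does obtain a square-root term smaller by a factor $\sqrt H$ than (2) requires. The coverage bounds do not use this refinement, and we do not recover it.

**Borrowed ideas.** Measuring errors between square roots of values comes from small-cost bounds in batch RL. Ayoub et al. (2024), building on Foster and Krishnamurthy (2021), show that the Bellman operator is a contraction in such a distance. Our Lemma 9 applies this idea to optimistic values and is closest to their work. Comparing means through a variance and the Hellinger distance, as in Lemma 8, is a known device (K. Wang et al., 2024, Lemma 1), which Z. Wang et al. (2024) use for model-based RL. Lemmas 6 and 7 are standard (see Dann et al., 2017, and Jonsson et al., 2020, respectively), and we include their proofs.

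## 4 Application to Coverage without Phases

CovGame uses phases to cope with targets of different sizes. Multiplicative-weights methods for covering linear programs instead normalize each constraint by its requirement (e.g., Young, 2014). We do the same after adding the learning cost to every requirement. Set
$$K_t:=800\,SAH^2\big(\log(4SAH/\delta)+6S\big)\log^2(t+2),\qquad \gamma_t(x):=\frac{K_t}{K_t+c(x)} .$$
The variant runs a single copy of WMF on $\mathcal P(\mathcal X)$. It replaces the reward and the loss in Algorithm 1 by
$$r^t(x):=\gamma_t(x)\lambda^t(x),\qquad \ell^t(\lambda):=\sum_h\gamma_t(x^t_h)\lambda(x^t_h).$$

**Theorem 5.** *Under Assumption 1, with probability at least $1-\delta$, this variant with UCBVI stops with $n^\tau\ge c$ and*
$$\tau\le28\,\varphi^\star(c)+\widetilde O\Big(\varphi^\star(\mathbb 1_{\mathcal X})SAH^2\big(\log(1/\delta)+S\big)\Big).$$

The leading term matches Theorem 1 up to a numerical constant for $\delta\le1/2$. The proof is in Appendix D, and nothing in Section 3 depends on it.

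## 5 Conclusion

We derived the guarantee of CovGame from a summation by parts over episodes and a telescoping sum over stages. The same tools show that the factor $m$ is not inherent to active coverage. We leave open the optimal dependence of the learning cost on $S$, $A$ and $H$.

## Appendix A. Proof of Theorem 1

We may assume $\mathbb E[\tau]<\infty$. Since $\mathbb E[n^\tau]=\sum_{t\ge1}\mathbb E[\mathbb 1\{\tau\ge t\}\,p^{\pi^t}]$ and $\Omega$ is convex and closed, we have $\mathbb E[n^\tau]=\mathbb E[\tau]\rho$ for some $\rho\in\Omega$. Correctness gives $\mathbb E[n^\tau]\ge(1-\delta)c$. Hence $\mathbb E[\tau]\ge(1-\delta)\varphi^\star(c)$. ∎

## Appendix B. CovGame

Let $\mathcal F_{t-1}$ contain everything determined before the trajectory of episode $t$ is drawn, including $r^t$ and $\pi^t$. Per-episode quantities are set to zero after $\tau$. We use *Ville's inequality*: a non-negative supermartingale started at $1$ ever reaches $1/\delta$ with probability at most $\delta$.

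**Lemma 6.** *Let $Z_t\in[0,1]$ be adapted and $z_t:=\mathbb E[Z_t\mid\mathcal F_{t-1}]$. With probability at least $1-\delta$, for all $T$,*
$$\sum_{t\le T}z_t\le2\sum_{t\le T}Z_t+2\log(1/\delta).$$

*Proof.* Since $e^{-u}\le1-u/2$ on $[0,1]$, we have $\mathbb E[e^{-Z_t}\mid\mathcal F_{t-1}]\le e^{-z_t/2}$. Apply Ville's inequality to $\exp\sum_{t\le T}(z_t/2-Z_t)$. ∎

### B.1 Proof of Theorem 2

By (2) and $\sqrt{ab}\le(a+b)/2$, we have $\sum_{t\le T}v^\star_t\le\frac32\sum_{t\le T}v_t+\frac32\mathcal R^\Pi_{\delta/2}(T)$. Apply Lemma 6 at level $\delta/2$ to $y_t\in[0,1]$, whose conditional mean is $v_t$. With probability at least $1-\delta$,
$$\sum_{t\le T}(v^\star_t-3y_t)\le L(T)\qquad\text{for all }T.\tag{5}$$
The rest is deterministic. Fix an integer $T\le\tau$ and write $\varphi_k:=\varphi^\star(\mathbb 1_{\mathcal X_k})$.

**Reward of a phase.** Let $Y_k$ be the sum of $y_t$ over the rounds $t\le T$ of phase $k$. If there are such rounds, let $u$ be the last one. By maximality of $k_u$, some $x\in\mathcal X_k\setminus\mathcal X_{k+1}$ is uncovered at round $u$. The loss of the point mass at $x$ over these rounds is at most $n^u(x)\le c(x)+1\le3b_k$. So (1) gives $Y_k\le3b_k+\frac12Y_k+\frac32\mathcal R^\lambda(T)$, that is,
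$$Y_k\le6b_k+3\mathcal R^\lambda(T).\tag{6}$$

**Summation by parts.** Put $w_t:=\varphi_{k_t}$ for $t\le T$ and $w_{T+1}:=0$. Some $\rho\in\Omega$ has $w_t\rho\ge1$ on $\mathcal X_{k_t}$, which contains the support of $\lambda^t$. Hence $w_tv^\star_t\ge1$. The sets $\mathcal X_{k_t}$ shrink, so $w_t$ is non-increasing. By (5) and monotonicity of $L$,
$$\sum_{t\le T}w_t(v^\star_t-3y_t)=\sum_{u\le T}(w_u-w_{u+1})\sum_{t\le u}(v^\star_t-3y_t)\le\varphi_0L(T).$$
Together with (6) and $\varphi_k\le\varphi_0$, this yields
$$T\le\sum_{t\le T}w_tv^\star_t\le3\sum_{k<m}\varphi_kY_k+\varphi_0L(T)\le18\sum_{k<m}b_k\varphi_k+\varphi_0\big(9m\mathcal R^\lambda(T)+L(T)\big).$$
We have $b_k\mathbb 1_{\mathcal X_k}\le c$, except possibly when $k=0$ and $b_0=1$. Therefore $\sum_{k<m}b_k\varphi_k\le m\varphi^\star(c)+\varphi_0$, which proves (3).

Finally, $3\log(2/\delta)+18\le24\log(4T/\delta)$. So if $T_1\le T\le\tau$, then (3) and (4) give $T\le18m\varphi^\star(c)+T/2$. Thus no integer $T\le\tau$ exceeds $\max\{36m\varphi^\star(c),T_1\}$. ∎

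### B.2 Proof of Corollary 4

Consider WMF with $N\ge2$ experts and losses in $[0,1]$. Let $\sigma_T^2$ be the sum over $t\le T$ of the variance of the loss of an expert drawn from $\lambda^t$. Theorem 5 of Cesa-Bianchi et al. (2007) bounds the regret by $4\sqrt{\sigma_T^2\log N}+2\log N+\frac12$ for all $T$. The variance of a $[0,1]$-valued variable is at most its mean, and the regret is zero when $N=1$. Hence (1) holds with $\mathcal R^\lambda=16\log(SAH)$.

By Theorem 3, inequality (3) now reads $T\le a+D\log^2(T+1)$, where
$$a=18m\varphi^\star(c)+144m\varphi_0\log(SAH),\qquad D=O\big(\varphi_0SAH^2(\log(4SAH/\delta)+S)\big).$$
If $T>2a$, then $T\le2D\log^2(T+1)\le8D\sqrt T$, so $T\le64D^2$. In either case,
$$T\le2a+2D\log^2(64D^2+1).\tag{7}$$
This holds for every integer $T\le\tau$, hence for $\tau$. ∎

## Appendix C. UCBVI with Changing Rewards

### C.1 Algorithm

The following is the algorithm of Al-Marjani et al. (2023, Appendix C). Let
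$$\beta(n):=\log(2SAH/\delta)+S\log(8e(n+1)).$$
Fix an episode $t$ with reward $r=r^t$. Let $\hat p_x$ be the empirical next-state distribution from earlier episodes, and let $\alpha_x:=\beta(n^{t-1}(x))/n^{t-1}(x)$. Set $\overline Q(x):=r(x)$ at stage $H$. For $x=(h,s,a)$ with $h<H$, set
$$\overline Q(x):=1\wedge\Big(r(x)+\hat p_x\overline V_{h+1}+\max\Big\{\sqrt{8\alpha_x\mathbb V(\hat p_x,\overline V_{h+1})},\,8\alpha_x\Big\}\Big),$$
where $\overline V_h(s):=\max_a\overline Q(h,s,a)$. An unvisited triplet has $\alpha_x=\infty$, and so $\overline Q(x)=1$ if $h<H$. The policy $\pi^t$ is greedy for $\overline Q$.

### C.2 Analysis

**Lemma 7 (Confidence sets).** *With probability at least $1-\delta/2$, in every episode, every visited triplet $x$ of stage $h<H$ satisfies $\|\sqrt{p_x}-\sqrt{\hat p_x}\|_2^2\le\alpha_x$.*

*Proof.* Fix $x$ and write $p=p_x$. We may draw the successive next states from $x$ in advance, as an i.i.d. sequence. Suppose state $s$ occurs $n_s$ times among the first $n$ draws, and put $\hat p(s)=n_s/n$. Laplace's rule predicts that the next draw is $s$ with probability $(n_s+1)/(n+S)$. It assigns the first $n$ draws the probability
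$$\Lambda_n=\binom{n+S-1}{S-1}^{-1}\frac{\prod_sn_s!}{n!}\ge(n+1)^{-S}\prod_s\hat p(s)^{n_s},$$
where we used that a multinomial probability is at most $1$.

The likelihood ratio $\Lambda_n/\prod_sp(s)^{n_s}$ is a non-negative supermartingale started at $1$, and it is at least $(n+1)^{-S}e^{n\,\mathrm{KL}(\hat p,p)}$. By Ville's inequality, $n\,\mathrm{KL}(\hat p,p)\le\beta(n)$ for all $n$, except with probability $\delta/(2SAH)$. Moreover, $-\log u\ge1-u$ gives
$$\mathrm{KL}(\hat p,p)=-2\sum_{s:\hat p(s)>0}\hat p(s)\log\sqrt{\frac{p(s)}{\hat p(s)}}\ge2-2\sum_s\sqrt{p(s)\hat p(s)}=\|\sqrt p-\sqrt{\hat p}\|_2^2 .$$
A union bound over $x$ concludes. ∎

**Lemma 8 (One step).** *Let $p,q$ be distributions with $\|\sqrt p-\sqrt q\|_2^2\le\alpha$. For any $f$ with values in $[0,1]$, the bonus $B:=\max\{\sqrt{8\alpha\mathbb V(q,f)},8\alpha\}$ satisfies*
$$pf\le qf+B\le\big(\sqrt{pf}+4\sqrt\alpha\big)^2 .$$

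*Proof.* Put $d:=\sqrt p-\sqrt q$, so that $p-q=2d\sqrt q+d^2$. By Cauchy–Schwarz,
$$pf-qf=(p-q)(f-qf)\le2\sqrt{\alpha\mathbb V(q,f)}+\alpha\le B/\sqrt2+B/8\le B .$$
Next, $\mathbb V(q,f)\le qf$ gives $qf+B\le(\sqrt{qf}+\sqrt{8\alpha})^2$. The triangle inequality in the $f$-weighted Euclidean seminorm gives $\sqrt{qf}\le\sqrt{pf}+\sqrt\alpha$. Finally, $1+\sqrt8\le4$. ∎

The lemma holds for all $f$ at once, so it applies to the data-dependent function $\overline V_{h+1}$. Define
$$\varepsilon_t(x):=1\wedge4\sqrt{\alpha_x},\qquad Z_t:=\frac1H\sum_h\varepsilon_t(x^t_h)^2\in[0,1],\qquad z_t:=\mathbb E[Z_t\mid\mathcal F_{t-1}].$$

**Lemma 9 (Square roots telescope).** *On the event of Lemma 7, $\sqrt{v^\star_t}\le\sqrt{v_t}+H\sqrt{z_t}$ for all $t$.*

*Proof.* Fix the past, drop the index $t$, and let $\mathbb E$ be the expectation over a fresh trajectory $x_h=(h,s_h,a_h)$ of $\pi^t$. Put $\overline V_{H+1}:=0$. For every triplet $x$ of stage $h$,
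$$1\wedge\big(r(x)+p_x\overline V_{h+1}\big)\le\overline Q(x)\le r(x)+\Big(\sqrt{p_x\overline V_{h+1}}+\varepsilon(x)\Big)^2 .\tag{8}$$
This is immediate if $h=H$ or $x$ is unvisited. Otherwise it follows from Lemma 8, using $\overline Q\le1$ for the right side when $\varepsilon(x)=1$. All true values are at most $1$, so the left side and backward induction give $\overline V_1(s_1)\ge v^\star$.

Let
$$G_h:=\sum_{l<h}r(x_l)+\overline V_h(s_h),\qquad M_h:=\mathbb E[G_{h+1}\mid x_1,\dots,x_h]=\sum_{l\le h}r(x_l)+p_{x_h}\overline V_{h+1}.$$
Then $G_1\ge v^\star$ and $\mathbb EG_{H+1}=v$. Since the policy is greedy, $\overline V_h(s_h)=\overline Q(x_h)$. Expanding the right side of (8) and using $p_{x_h}\overline V_{h+1}\le M_h$, we get $G_h\le(\sqrt{M_h}+\varepsilon(x_h))^2$. By Minkowski's inequality,
$$\sqrt{\mathbb EG_h}\le\sqrt{\mathbb EG_{h+1}}+\sqrt{\mathbb E[\varepsilon(x_h)^2]} .$$
Sum over $h$. By Cauchy–Schwarz, $\sum_h\sqrt{\mathbb E[\varepsilon(x_h)^2]}\le H\sqrt z$. ∎

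*Proof of Theorem 3.* Square the inequality of Lemma 9, sum over $t\le T$ and apply Cauchy–Schwarz:
$$\sum_{t\le T}(v^\star_t-v_t)\le\sqrt{\Big(4H^2\sum_{t\le T}z_t\Big)\sum_{t\le T}v_t}+H^2\sum_{t\le T}z_t .$$
It remains to show that $4H^2\sum_{t\le T}z_t\le\mathcal R^\Pi_\delta(T)$.

A visit to a triplet with $n<T$ earlier visits has $\varepsilon_t^2\le1\wedge(16\beta(T)/n)\le17\beta(T)/(n+1)$. There are $SAH$ triplets and $\sum_{n<T}1/(n+1)\le2\log(T+1)$. Hence $\sum_{t\le T}Z_t\le34SA\beta(T)\log(T+1)$. By Lemma 6, with probability at least $1-\delta/2$, for all $T$,
$$\sum_{t\le T}z_t\le68SA\beta(T)\log(T+1)+2\log(2/\delta)\le71SA\beta(T)\log(T+1).$$
We conclude with $\beta(T)\le\frac32(\log(2SAH/\delta)+6S)\log(T+1)$ and a union bound with the event of Lemma 7. ∎

## Appendix D. Proof of Theorem 5

The new rewards have total mass at most $1$, and $y_t=\ell^t(\lambda^t)$ still holds. So Theorem 3 and Lemma 6 give (5) with probability at least $1-\delta$. The sequence $K_t$ is increasing, $K_t/t$ is decreasing, and $K_t\ge L(t)+9\mathcal R^\lambda\ge1$. Fix an integer $T\le\tau$.

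Some $x$ is uncovered at round $T$. Its total loss is at most $\gamma_T(x)(c(x)+1)\le K_T$. As in (6), we get $\sum_{t\le T}y_t\le2K_T+3\mathcal R^\lambda$. Then (5) gives $\sum_{t\le T}v^\star_t\le7K_T$.

By subadditivity of $\varphi^\star$, for each $t$ some $\rho\in\Omega$ satisfies $(\varphi^\star(c)+K_t\varphi_0)\rho\ge c+K_t$ on $\mathcal X$. Hence, for $t\le T$,
$$v^\star_t\ge\frac{K_t}{\varphi^\star(c)+K_t\varphi_0}\ge\frac tT\cdot\frac{K_T}{\varphi^\star(c)+K_T\varphi_0}.$$
Summing over $t\le T$ and comparing the two bounds yields $T\le14\varphi^\star(c)+14K_T\varphi_0$. Since $\log^2(T+2)\le3\log^2(T+1)$, the argument leading to (7) applies with $a=14\varphi^\star(c)$. ∎
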